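# A Short Convergence Proof for Reinforcement Learning with Non-positive Regret, and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, White and Nguyen introduced a reinforcement learning rule driven by both positive and negative regrets. Their main theorem asserts that all positive regrets vanish in self-play, so that play approaches the set of correlated equilibria. We show that this theorem is false as printed, for every admissible choice of parameters. The cause is the separate normalisation of each row of the regret matrix. After correcting the normalisation, we prove the full conclusion for every finite game, with the same feedback and the same parameter range. The proof is elementary and takes about a page. It also proves the two classical regret-matching theorems of Hart and Mas-Colell.

**Keywords:** Multiagent systems · Reinforcement learning · Regret matching · Correlated equilibrium

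## 1 Introduction

Regret matching lets independent agents learn an equilibrium of a repeated game. An agent leaves its current action with probabilities proportional to its regrets for the alternatives. Hart and Mas-Colell proved that the empirical distribution of play then approaches the set of correlated equilibria [2], even if agents see only their own payoffs [3]. Cahn [4] extended the first result to wider classes of rules and opponents.

Nguyen, White and Nguyen [1] sought faster learning by normalising the positive regrets and letting negative regrets guide exploration. Their Theorems 1 and 2 claim the same guarantees for this rule. These statements cannot be proved as they stand, because they are false. The convergence theorem proved here is therefore about a corrected rule.

Earlier proofs take two routes. For rules that move from the last action, play over blocks of growing length is compared with an auxiliary Markov chain [2–4]. For rules that compute and play an invariant distribution, one can use approachability [2,7] or differential inclusions [5]. The second route is the one followed in [1], although the rule there is of the first kind.

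This paper makes two contributions.

1. *A short proof.* We prove convergence of the corrected rule from a one-step identity between time averages. The identity replaces the growing blocks, the auxiliary process and the multi-step probability estimates. No approachability theorem or differential inclusion is used.
2. *A counterexample.* We construct a game in which, with positive probability, the original rule is well defined at every stage and one agent's regret stays bounded away from zero. The convergence proof does not depend on this longer argument.

Several ingredients are borrowed. The quadratic potential goes back to Blackwell [7], and the regret estimator comes from [3]. The idea of combining independent moves with the closeness of consecutive powers of a transition matrix is from [2]. Benaïm and Raimond [6] give a general averaging theory for slowly changing chains. Our identity is in that spirit, but needs no irreducibility or mixing estimate.

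## 2 Background

We mostly follow the notation of [1].

### 2.1 Game Model

There are finitely many players. Player $a$ has a finite action set $\mathcal S_a$, whose size may depend on $a$, and $\mathcal S=\prod_a\mathcal S_a$. We describe everything for player one, who has $m$ actions and a payoff function $U$ with $|U|\le G$.

The profile at stage $t$ is $s_t=(i_t,\ell_t)$, where $\ell_t$ lists the other players' actions. Given the history $\mathcal F_{t-1}$, the players randomise independently. Player one uses the distribution $p_t$, with $p_1$ uniform. We put $u_t(k)=\mathbf E[U(k,\ell_t)\mid\mathcal F_{t-1}]$ and $x^+=\max(x,0)$.

### 2.2 Equilibrium States

For a distribution $z$ on $\mathcal S$, the conditional regrets are

$$C(z)(j,k)=\sum_\ell z(j,\ell)\,\big(U(k,\ell)-U(j,\ell)\big).\tag{1}$$

The set CE of correlated equilibria [8] consists of those $z$ at which all conditional regrets of all players are non-positive.

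Let $z_n$ be the empirical distribution of $s_1,\dots,s_n$. Then $C_n:=C(z_n)=\frac1n\sum_{t\le n}c_t$, where

$$c_t(j,k)=\mathbb 1_{\{i_t=j\}}\big(U(k,\ell_t)-U(j,\ell_t)\big).$$

### 2.3 Regret-Based Reinforcement Learning

A player who sees only its own payoffs estimates $C_n$ by $B_n=\frac1n\sum_{t\le n}b_t$, where

$$b_t(j,k)=U(s_t)\Big(\frac{p_t(j)}{p_t(k)}\mathbb 1_{\{i_t=k\}}-\mathbb 1_{\{i_t=j\}}\Big).\tag{2}$$

Independence of the moves gives

$$\mathbf E[b_t(j,k)\mid\mathcal F_{t-1}]=p_t(j)\big(u_t(k)-u_t(j)\big)=\mathbf E[c_t(j,k)\mid\mathcal F_{t-1}].\tag{3}$$

Fix $0<\delta<1$, $0<\gamma<1/2$ and $0<\alpha\le1$, and put $\delta_n=\delta n^{-\gamma}$. Let $W_n(j,\cdot)$ be the probability vector on $\{k:B_n(j,k)<0\}$ proportional to $1/|B_n(j,k)|$, or zero if that set is empty. With $j=i_n$ and $0/0=0$, the rule of [1, Eq. (5)] is

$$p_{n+1}(k)=(1-\delta_n)\Big(\frac{B_n^+(j,k)}{\sum_lB_n^+(j,l)}+\frac{W_n(j,k)}{n^\alpha}\Big)+\frac{\delta_n}m,\qquad k\ne j.\tag{4}$$

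The remaining probability goes to $j$.

## 3 Algorithm

This section states the corrected rule and proves its convergence.

### 3.1 Reinforcement Learning with a Common Normaliser

Use one normaliser for all rows,

$$\mu_n=2\delta_n+2\max_{j'}\sum_lB_n^+(j',l).$$

With $j=i_n$, set

$$p_{n+1}(k)=(1-\delta_n)\Big(\frac{B_n^+(j,k)}{\mu_n}+\frac{W_n(j,k)}{2n^\alpha}\Big)+\frac{\delta_n}m,\qquad k\ne j,\tag{5}$$

and give the remaining probability to $j$. Each of the two fractions in the large parentheses sums over $k$ to at most $1/2$. Hence every action, including $j$, has probability at least $\delta_n/m$.

### 3.2 Discussion

(a) Rule (5) keeps the design of [1]. It requires no bound on the payoffs, and negative regrets steer exploration with vanishing weight.

(b) Rule (4) need not define a distribution. If the current row has entries of both signs, then $p_{n+1}(j)=\delta_n/m-(1-\delta_n)n^{-\alpha}$. For example, let $m=3$, and play action 1 for payoff $-1$ and then action 2 for payoff $-1/2$. This gives $p_3(2)<0$ whenever $\delta\le1/2$. If the current row does not have both signs, all probabilities in (4) are at least $\delta_n/m$.

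(c) The argument in [1] assumes, after its Eq. (9), that an invariant vector $\nu$ of the row-normalised matrix also balances the regrets themselves. For positive regrets, this means

$$\nu(j)\sum_kB_n^+(j,k)=\sum_k\nu(k)B_n^+(k,j)\quad\text{for all }j.$$

This already fails when $B_n(1,2)=1$ and $B_n(2,1)=2$ with two actions, since then $\nu=(\frac12,\frac12)$.

### 3.3 Convergence Analysis

**Theorem 1.** *In any finite game, if all players use (5), then $C_n^+\to0$ and $B_n^+\to0$ almost surely for every player.*

The proof has three steps. Play follows a slowly changing transition matrix. Applying that matrix to a slowly changing function does not alter its time average. Applying it many times makes the cross term of the quadratic potential small.

*Proof.* We use the martingale strong law: if $\xi_t$ are martingale differences and $\sum_t\mathbf E\xi_t^2/t^2<\infty$, then $\frac1n\sum_{t\le n}\xi_t\to0$ almost surely.

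*Step 1: slow change.* By (2), $b_t=O(t^\gamma)$. Since $\gamma<1/2$, the strong law and (3) give

$$B_n-C_n\to0\quad\text{almost surely}.\tag{6}$$

In particular, $\limsup\mu_n\le4mG$.

Let $Q_n$ be the stochastic matrix with off-diagonal entries $B_n^+(j,k)/\mu_n$. Its diagonal entries are at least $1/2$. Both $B_n$ and $\mu_n$ change by $O(n^{\gamma-1})$ in one stage, and $\mu_n\ge2\delta_n$. Therefore

$$Q_{n+1}-Q_n=O(n^{2\gamma-1})\to0,\qquad p_{n+1}-Q_n(i_n,\cdot)\to0,\tag{7}$$

where the second limit is read off from (5).

Let $P_n=\bigotimes_aQ_n^a$ be the tensor product of the players' matrices. By (7) and independence, $P_{n+1}-P_n\to0$, and the conditional law of $s_{n+1}$ is $P_n(s_n,\cdot)+o(1)$.

*Step 2: time averages.* Write $x_n\sim y_n$ if $\frac1n\sum_{t\le n}(x_t-y_t)\to0$ almost surely. Call a sequence of functions $g_n:\mathcal S\to\mathbb R$ *slow* if it is uniformly bounded, $g_n$ is determined by $\mathcal F_n$, and $g_{n+1}-g_n\to0$. For a slow sequence,

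$$g_n(s_n)\sim g_n(s_{n+1})\sim\mathbf E[g_n(s_{n+1})\mid\mathcal F_n]\sim(P_ng_n)(s_n).$$

The first relation follows by shifting the index, the second from the strong law, and the third from Step 1. The sequence $P_ng_n$ is again slow. Iterating, we obtain for every fixed $d\ge1$

$$g_n(s_{n+1})\sim(P_n^{\,d}g_n)(s_n).\tag{8}$$

*Step 3: the potential.* Consider the slow sequence

$$f_n(j,\ell)=\sum_kC_n^+(j,k)\big(U(k,\ell)-U(j,\ell)\big).$$

Applying $((x+y)^+)^2\le(x^++y)^2$ to each entry of $nC_n+c_{n+1}$ gives

$$(n+1)^2\|C_{n+1}^+\|_2^2\le n^2\|C_n^+\|_2^2+2n\,f_n(s_{n+1})+4mG^2.\tag{9}$$

It suffices to prove $f_n(s_{n+1})\sim0$. Summation by parts then gives $\sum_{t\le n}t\,f_t(s_{t+1})=o(n^2)$. Summing (9) yields $C_n^+\to0$, and (6) yields $B_n^+\to0$.

Write $P_n=Q_n\otimes Q_n'$, where $Q_n'$ belongs to the other players. By (6), $f_n=\mu_n((Q_n-I)\otimes I)U+o(1)$. Hence

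$$P_n^{\,d}f_n=\mu_n\big(Q_n^{\,d}(Q_n-I)\otimes(Q_n')^d\big)U+o(1).\tag{10}$$

Now $Q_n=(I+\Lambda)/2$ for some stochastic matrix $\Lambda$, so

$$Q_n^{\,d}(Q_n-I)=2^{-d-1}\sum_{r=0}^{d+1}\Big[\binom d{r-1}-\binom dr\Big]\Lambda^r.$$

The binomial coefficients rise and then fall. The absolute values of the coefficients of $\Lambda^r$ therefore sum to $2^{-d}\binom d{\lfloor d/2\rfloor}\le d^{-1/2}$. Stochastic matrices do not increase the maximum norm, so (8) and (10) give

$$\limsup_n\Big|\frac1n\sum_{t\le n}f_t(s_{t+1})\Big|\le\frac{4mG^2}{\sqrt d}\quad\text{almost surely}.$$

Let $d\to\infty$. ∎

**Theorem 2.** *If all players use (5), the distance from $z_n$ to CE tends to zero almost surely.*

*Proof.* By Theorem 1 and the continuity of (1), every limit point of $z_n$ lies in CE. The simplex is compact. ∎

**Remark 1.** The same proof covers the procedures of [2,3], which use a large constant normaliser $\mu$. Take $Q_n(j,k)=C_n^+(j,k)/\mu$ off the diagonal. Both limits in (7) hold almost surely, using (6) in the case of [3]. Here $Q_n=\eta I+(1-\eta)\Lambda$ for a fixed $\eta\in(0,1)$. The bound $d^{-1/2}$ becomes twice the largest $\mathrm{Binomial}(d,\eta)$ probability, which also tends to zero.

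**Remark 2.** Suppose a player does compute a vector $\nu_n$ satisfying the balance equation in Sect. 3.2(c), and plays $p_{n+1}=\nu_n+o(1)$ with $p_{n+1}\ge\delta_n/m$. Then $\nu_n(Q_n-I)=0$, so $\mathbf E[f_n(s_{n+1})\mid\mathcal F_n]\to0$. The strong law and (9) give $C_n^+\to0$ against arbitrary opponents. This is the classical invariant-vector argument [2,9].

## 4 Evaluation

We now evaluate the original rule and show that a correction is necessary.

**Theorem 3.** *For all $\delta\in(0,1)$, $\gamma\in(0,1/2)$ and $\alpha\in(0,1]$, there is a finite game with the following property. If all players use (4), then with positive probability (4) defines a distribution at every stage for every player, and $\liminf_n\|C_n^+\|_2>0$ for player one. On this event, the distance from $z_n$ to CE has positive lower limit.*

Three players form a clock, using a variant of Jordan's three-player matching pennies [10]. The clock moves some of player one's regrets along an expanding figure of eight, and each circuit increases its other regrets. We first start this four-player game at a large stage $T$ from prescribed regrets. We then add players who create those regrets. Lin et al. [11, Lemma 4] use extra players for the same purpose with external regrets.

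Put $R_n=nB_n$. Player one will have $N+2$ actions. Constants in $O(\cdot)$ and $\asymp$ are independent of $N$, $T$ and the stage. The symbol $o(\cdot)$ refers to $T\to\infty$ with $N$ fixed, uniformly over all later stages.

### 4.1 The Test Game

Player one has two *active* actions $1,2$ and $N$ *null* actions, denoted by $h$. Null actions always pay zero.

Let $\pi_0,\pi_1,\dots$ repeat the six points

$$(0,0),\ (1,1),\ (2,0),\ (0,0),\ (1,1),\ (0,2).$$

For $\varepsilon>0$ and $\lambda>1$, define $v=(v_1,v_2)$ on $[1,\infty)$ by $v(\lambda^r)=\lambda^r(\pi_r+(\varepsilon,\varepsilon))$ and linear interpolation. Then $v_j(x)\ge\varepsilon x$ and $v(\lambda^6x)=\lambda^6v(x)$. Put $v_h=0$. For active $j$ and any $k\ne j$, define

$$\theta_j=\frac{v_j}{v_1+v_2},\qquad I_{jk}(x)=\int_1^x\theta_j\,(dv_k-dv_j).$$

**Lemma 1.** *There are $\varepsilon>0$, $\lambda>1$ and $M>0$ such that $M+I_{jk}(x)\ge\lambda^{-6}x$ for all $x\ge1$, all active $j$ and all $k\ne j$.*

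*Proof.* On the closed polygon through the points $\pi_r$, the six sides contribute

$$-\tfrac12,\ -\tfrac34,\ 2,\ -\tfrac12,\ \tfrac14,\ 0$$

to $-\oint\theta_1\,dv_1$. The total is $1/2$. By symmetry, $-\oint\theta_2\,dv_2=1/2$. Since $\theta_1+\theta_2=1$, both $\oint\theta_1(dv_2-dv_1)$ and $\oint\theta_2(dv_1-dv_2)$ equal $1$. The polygon has $\ell^1$-length $12$.

By dominated convergence, for small $\varepsilon$ and $\lambda-1$ we have $I_{jk}(\lambda^6)>1/4$, and $|I_{jk}|\le13$ on $[1,\lambda^6]$. Put

$$J(x)=I_{jk}(x)+\frac{I_{jk}(\lambda^6)}{\lambda^6-1}.$$

For $\lambda$ close to $1$, we have $J\ge1$ on $[1,\lambda^6]$. Also $J(\lambda^6x)=\lambda^6J(x)$, so $J(x)\ge\lambda^{-6}x$ everywhere. Take $M$ to be the largest of the added constants. ∎

Fix these constants and put $\rho=\lambda-1/\lambda$. The clock players choose $y_1,y_2,y_3\in\{0,1\}$. Action 0 pays zero. Action 1 pays the three players $\phi(y_2,y_3)$, $\phi(y_3,1-y_1)$ and $\phi(1-y_1,1-y_2)$ respectively, where

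$$\phi(0,0)=1,\quad\phi(1,0)=\rho,\quad\phi(1,1)=-1,\quad\phi(0,1)=-\rho.$$

Let $\sigma_0,\sigma_1,\dots$ repeat the profiles $000,100,110,111,011,001$. At $\sigma_r$, call the player who changed last *young*, the one who changes next *old*, and the third *middle*. The advantage of the current action over the other action is $1$ for the young player, $\rho$ for the middle player and $-1$ for the old player.

At $\sigma_r$, player one's active action $j$ pays twice the slope of $v_j$ on $(\lambda^r,\lambda^{r+1})$. This slope depends only on $r$ modulo 6. At the other two clock profiles, player one receives zero.

To have a well-defined process, let player one play uniformly whenever its current row has both signs. This convention will never be used on the event we construct.

*Sampling errors.* Let $\xi_t$ be any $b_t(j,k)$ or $\mathbb 1_{\{i_t=j\}}$ of one of the four players, minus its conditional mean. Let $V_t$ be its conditional variance. For large $T$ and $T<t\le n$, we have $|\xi_t|\le\sqrt n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponentials of the partial sums of $\pm\xi_t/\sqrt n-V_t/n$ are supermartingales, as in [12]. Markov's inequality and a union bound show that, with probability $1-o(1)$, all these sequences satisfy

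$$\Big|\sum_{s<t\le n}\xi_t\Big|\le\frac1{\sqrt n}\sum_{s<t\le n}V_t+3\sqrt n\log n\qquad\text{for all }T\le s<n.\tag{11}$$

For regret increments, $V_t=O(mt^\gamma)$. Sections 4.2 and 4.3 argue deterministically on the event (11).

### 4.2 The Clock

Put

$$\kappa=\min(\alpha,\gamma),\quad\beta=\max(1-\kappa,\tfrac12+\gamma)<1,\quad T_r=T\lambda^r,\quad w_r=T_r^{1-\kappa}.$$

Let $a_n=(1-\delta_n)n^{-\alpha}+\delta_n/2$. For large $n$, we have $a_n\asymp n^{-\kappa}$ and $a_{n-1}-a_n\asymp n^{-\kappa-1}$.

A player with two actions $i,i'$ is *settled at $i$* if its *deficit* $D_n=-R_n(i,i')$ and its *surplus* $S_n=R_n(i',i)$ are both positive. It then plays $i'$ with probability $a_n$ after $i$, and with probability $\delta_n/2\le a_n$ after $i'$. Its *reserve* is $H_n=S_n-a_nD_n$.

**Lemma 2.** *Suppose that at stage $T$ the clock players are settled at $\sigma_0$, with reserves $w_0+o(w_0)$. Suppose the old, middle and young deficits are $(\lambda-1)T_0$, $(\lambda-1)T_{-1}$ and $w_0$. Then, with $r(t)=\lfloor\log_\lambda(t/T)\rfloor$,*

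$$\sum_{T<t\le n}\mathbf P\big(\text{the clock does not play }\sigma_{r(t)}\text{ at stage }t\mid\mathcal F_{t-1}\big)=o(n).$$

*Proof.* We construct stages $T=t_0<t_1<\cdots$ with the following properties at $t_r$.

1. The clock players are settled at $\sigma_r$, their reserves are $\asymp w_r$, and the young deficit lies in $[w_r/(2\lambda),2w_r]$.
2. $|t_r-T_r|+e_r=O(T_rT^{\beta-1})$, where $e_r$ is the Euclidean distance from the pair (old deficit, middle deficit) to $(\lambda-1)(T_r,T_{r-1})$.

Assume these up to $r$. Write $w=w_r$ and consider stages in $[t_r,2\lambda T_r]$. Single regret increments and $\sqrt n\log n$ are both $o(w)$ there.

*A settled player.* Suppose a player is settled at $i$ at stages $s,\dots,n-1$, and put $d_t=u_t(i)-u_t(i')$. By (11), it plays $i'$ only $O(w)$ times. Its surplus has bounded increments, since $p_t(i)\ge1/2$. Thus (3) and (11) give, with sums over $s<t\le n$,

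$$D_n-D_s=\sum d_t+O\big((n-s)T_r^{\beta-1}\big)+o(w),\qquad S_n-S_s=\sum a_td_t+o(w).\tag{12}$$

Summation by parts yields

$$H_n-H_s=\sum(a_{t-1}-a_t)D_{t-1}+o(w).\tag{13}$$

The sum is non-negative and $D_n\ge-o(w)$. If $H_s\asymp w$, it follows that $S_n>0$. Such a player can cease to be settled only by exhausting its deficit.

*Waiting.* While all three players are settled, their values of $d_t$ are $1,\rho,-1$ up to $O(T_r^{-\kappa})$. By (12), the young and middle deficits stay positive. The old deficit first becomes non-positive at a stage

$$\tau=t_r+D^{\rm old}_{t_r}+O(T_r^\beta).$$

Each deficit is $O(T_r)$ on $[t_r,\tau]$ and is $\asymp T_r$ on at least half of that interval. By (13), each reserve gains an amount $\asymp w$. The constants in this gain do not depend on those in the induction hypothesis, once $T$ is large.

*Switching.* At $\tau$, the young and middle deficits are $\asymp T_r$. These two players therefore stay settled for the next $O(w)$ stages, and their reserves change by $o(w)$.

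Let $i$ be the old player's action in $\sigma_r$. Write $X_t=R_t(i,i')$ and $Y_t=R_t(i',i)$. Then $0\le X_\tau=o(w)$ and $Y_\tau=H_\tau+o(w)\asymp w$. On any subinterval of these $O(w)$ stages, let $L$ and $L'$ count its plays of $i$ and $i'$. By (3) and (11),

$$\Delta X=L+o(w),\qquad\Delta Y=-L'+o(w).$$

If $Y>0$ throughout the subinterval, then $i'$ is repeated with probability only $\delta_t/2$. In that case (11) gives $L'\le L+o(w)$. Likewise, if $X>0$ throughout, then $L\le L'+o(w)$.

While $Y>0$, we thus have $X_t\ge(t-\tau)/2-o(w)$. After $o(w)$ stages both regrets are positive, and $L=L'+o(w)$ for as long as $Y$ stays positive. So $Y$ first becomes non-positive at a stage $\tau'=\tau+2Y_\tau+o(w)$, and $X_{\tau'}=Y_\tau+o(w)$.

After $\tau'$, the regret $X$ stays positive, so $Y_t\le-(t-\tau')/2+o(w)$. From stage $\tau'+o(w)$ on, the player is therefore settled at $i'$. Put $t_{r+1}=\tau'+\lceil w\rceil$. At that stage its deficit is $w+o(w)$ and its reserve is $H_\tau+o(w)$.

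*Closing the induction.* Each reserve has gained an amount $\asymp w_r$. Since $w_0+\sum_{q\le r}w_q\asymp w_{r+1}$, property 1 persists with fixed constants.

By (12), the new pair of old and middle deficits is the previous pair multiplied by

$$\begin{pmatrix}\rho&1\\1&0\end{pmatrix},$$

up to $O(T_r^\beta)$. This symmetric matrix has eigenvalues $\lambda$ and $-1/\lambda$, and it maps $(T_r,T_{r-1})$ to $(T_{r+1},T_r)$. Hence

$$e_{r+1}\le\lambda e_r+O(T_r^\beta),\qquad t_{r+1}-t_r=T_{r+1}-T_r+O(e_r+T_r^\beta).$$

For large $T$, these constants do not depend on the one in property 2. Since $e_0=0$ and $\sum_r\lambda^{r(\beta-1)}<\infty$, property 2 follows.

Between $t_r$ and $\tau$, the clock plays $\sigma_r$ with conditional probability $1-o(1)$. This interval differs from $[T_r,T_{r+1})$ in $o(T_r)$ stages. Summing over $r$ proves the lemma. ∎

### 4.3 Player One

Below, $j$ is active, $k\ne j$, and $h,h'$ are null. Put $M_{12}=2M$, and $M_{jk}=M$ otherwise. Write $\approx$ for equality up to $O(n/N)+o(n)$ at stage $n$.

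**Lemma 3.** *In addition to the hypotheses of Lemma 2, suppose that*

$$R_T(h,h')=0,\qquad NR_T(h,j)=Tv_j(1),\qquad R_T(j,k)\approx TM_{jk},$$

*and that $R_T(j,h)$ does not depend on $h$. If $N$ and then $T$ are chosen large enough, then for all $n\ge T$ the matrix $R_n$ has no negative entry, and $R_n(1,h)\ge n/(2\lambda^6)$.*

*Proof.* Null actions pay zero. By (2), $R_n(h,h')$ remains zero and $R_n(j,h)$ remains independent of $h$. Let $\eta=\frac12\min(\varepsilon,\lambda^{-6})$. By Lemma 1, it is enough to prove

$$\big|NR_n(h,j)-Tv_j(n/T)\big|\le\eta n,\qquad\big|R_n(j,k)-T\big(M_{jk}+I_{jk}(n/T)\big)\big|\le\eta n.\tag{14}$$

This holds at $T$. Suppose it holds at all stages $T\le t<n$. Then $R_t(h,j)>0$ and $R_t(j,k)\asymp t$ at those stages. Let $\chi_t$ indicate that $i_t$ is null. By (4), all null actions have the same probability, and

$$Np_{t+1}(h)=1-\chi_t+O(1/N)+o(1).$$

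With sums over $T<t\le n$, (11) also gives $\sum\chi_t\approx\sum Np_t(h)$. Hence

$$\sum(\chi_t-\tfrac12)\approx0,\qquad\sum\big(Np_t(h)-\tfrac12\big)\approx0.\tag{15}$$

The same holds at every earlier endpoint.

We may insert in (15) any weight $\psi(t/T)$ with $\psi=v_j'$ or $\psi=\theta_j(v_k'-v_j')$. Indeed, $\psi$ has bounded variation on $[1,\lambda^6]$ and $\psi(\lambda^6x)=\psi(x)$. Thus $\sum t\,|\psi((t+1)/T)-\psi(t/T)|=O(n)$, and summation by parts applies.

Lemma 2 gives $\sum|u_t(j)-2v_j'(t/T)|=o(n)$. By (3), (11) and the weighted form of (15),

$$NR_n(h,j)\approx Tv_j(1)+\sum2Np_t(h)\,v_j'(t/T)\approx Tv_j(n/T).$$

This estimate also holds at earlier stages. Substituting it in (4) gives

$$p_{t+1}(j)=\chi_t\,\theta_j(t/T)+O(1/N)+o(1).$$

In the same way,

$$R_n(j,k)\approx TM_{jk}+\sum2\chi_{t-1}\big[\theta_j(v_k'-v_j')\big](t/T)\approx T\big(M_{jk}+I_{jk}(n/T)\big).$$

Choose $N$ and then $T$ so that these errors are below $\eta n$. This proves (14) at $n$. ∎

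### 4.4 Starting from Zero Regrets

*Proof of Theorem 3.* Add $K>1/\kappa$ *guards*. Each has an action 0 paying zero and an action 1 paying $-1$. Add also a *counter* with actions $1,\dots,T$ and payoff zero.

If all guards play 1 and the counter plays $t$, the four original players receive the stage-$t$ payoffs specified below, except that null actions still pay zero. At all other profiles, they receive the payoffs of Sect. 4.1.

Consider the following history of length $T$. All guards play 1 throughout, and the counter plays $t$ at stage $t$.

Each clock player plays 0 throughout. It receives $w_0$ at stage 1, which makes both its deficit and its surplus $w_0$. It then receives zero until stage $T$, when it receives $D-w_0$. Here $D$ is the deficit required in Lemma 2. By (2), its deficit becomes $D$ and its surplus becomes

$$w_0+\frac{a_{T-1}}{1-a_{T-1}}(D-w_0)=w_0+a_TD+o(w_0).$$

So the hypotheses of Lemma 2 hold.

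Player one plays action 1 for payoff zero through stage $T-4$. Its last four moves are as follows.

1. It plays 1 for payoff $-MT$. All off-diagonal entries of row 1 become $MT$, and all other entries are $o(T)$.
2. It plays 2 for payoff $-MT$. Here $p(h)=p(2)$ and $p(1)/p(2)=o(1)$. Now $R(h,2)=-MT$, and all off-diagonal entries of rows 1 and 2 are $MT+o(T)$.
3. It plays 2 for the payoff that makes $R(h,2)=Tv_2(1)/N$. Here $p(2)/p(h)=o(1)$ and $p(1)/p(h)=1+o(1)$. The payoff is therefore $o(T)$, and $R(1,2)\approx2MT$.
4. It plays 1 for the payoff that makes $R(h,1)=Tv_1(1)/N$. The probability ratios are as in move 3, so this payoff is $O(T/N)+o(T)$.

The null actions are symmetric throughout, so the hypotheses of Lemma 3 hold. No player's current row ever has both signs. Hence (4) is valid along this history, and the history has positive probability.

After stage $T$, each guard is settled at 0 forever, by (2). The conditional probability that all guards ever again play 1 together is at most $\sum_{t\ge T}a_t^K=o(1)$. Until that happens, the four original players can be coupled to play exactly as in the test game.

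With conditional probability $1-o(1)$, this never happens and (11) holds. On that event Lemma 3 applies, so (4) is valid at every stage. Since null actions always pay zero,

$$C_n(1,h)=B_n(1,h)\ge\frac1{2\lambda^6}\qquad\text{for all }n\ge T.$$

The linear function $z\mapsto C(z)(1,h)$ is non-positive on CE. Thus $z_n$ stays a positive distance from CE. ∎

## 5 Conclusion

The convergence theorems of [1] fail for the published rule, and no convention for handling its negative probabilities can restore them. With a common normaliser and some inertia, both conclusions hold in every finite game and for the whole parameter range. The proof needs only the martingale strong law, a binomial estimate and a quadratic potential.

Our counterexample depends on the parameters and gives different players different numbers of actions. It does not decide whether the original rule converges when every player has two actions, as in the simulations of [1].
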